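# Privacy-Aware Testing Against Independence in the Gray–Wyner Network Has No Computable Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer describes a memoryless source to two detectors over the Gray–Wyner network. Each detector tests whether its side information is independent of the source, and a latent source must keep a prescribed equivocation at each detector under the null hypothesis. For vanishing type I errors, this problem has a known single-letter solution if either the second detector or the privacy constraint is removed. We show that the combined problem has no computable solution whenever the type I error bounds satisfy $\epsilon_1+\epsilon_2<1$. No algorithm, given a finite source with rational probabilities, approximates a certain optimal weighted sum of the exponents and the common rate to within one bit. Moreover, on some fixed alphabets, no formula with finitely many auxiliary variables of bounded cardinality describes the region. Both results hold with zero private rates, one uniform secret and zero leakage rate. They follow from an exact correspondence between optimal codes for a family of sources and a combinatorial packing problem.

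## I. Introduction

Abbasalipour and Mirmohseni [1] introduced privacy-aware distributed hypothesis testing in the Gray–Wyner network. An observer sends a common message and two private messages to two detectors. Each detector combines its messages with side information to decide between two hypotheses, while the observer limits what it learns about a latent source. They gave an inner bound on the region of achievable rates, type II error exponents and equivocations, and left optimality open.

The natural first case for a converse is testing against independence, which Ahlswede and Csiszár [2] solved for one detector without privacy. The model of [1] adds a second detector and a privacy constraint, and each addition alone preserves a single-letter solution. We prove that together they make the region uncomputable.

The reason is as follows. Suppose that one detector holds a point of a finite plane and the other holds a line through it. The observer can use this pair as a key to encrypt other such pairs in the common message. For the sources we construct, an optimal private code cannot mix keys: almost every encrypted pair must use exactly one. A key can be reused, but only in patterns that leak nothing. The best code therefore solves a packing problem, and these packing problems can express arbitrary local questions about finite permutation actions.

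### A. Background

Consider testing against independence with vanishing type I errors. For one detector and equivocation measured under the null hypothesis, Sreekumar, Cohen and Gündüz [3, Proposition 9] obtained the region

$$R\ge I(U;X),\qquad \theta\le I(U;Z),\qquad \Lambda\le H(S|U,Z).$$

For two detectors without privacy, Wigger and Timo [4] (see also [5]) obtained

$$R_0\ge I(U_0;X),\qquad R_\ell\ge I(U_\ell;X|U_0),\qquad \theta_\ell\le I(U_0,U_\ell;Z_\ell),\qquad \ell=1,2.$$

Faour et al. [6] solved a related one-detector problem with an eavesdropper.

Körner [7] raised the general question of when single-letter characterizations exist. Li [8] proved undecidability for network coding, where the network is part of the input. Uncomputability has recently been established for several channel capacities; see [9], [10] and the account in [9]. Like [10], we reduce from tests on finite permutation actions, whose undecidability is due to Bowen, Chapman, Lubotzky and Vidick [11], [12].

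Our rigidity theorem is closest to results on secure non-interactive simulation [13], in which outputs are forced to copy single input samples. That model has no communication and negligible error. Here we must allow $o(n)$ bits of slack in every constraint, and the independence of the keys given the message must itself be proved. We borrow conditional copies from Zhang and Yeung [14], dependency-breaking variables from Raz [15], and the Fourier approach to dictatorships from Kalai [16].

### B. Main contributions

All three results concern two detectors, testing against independence, equivocation under the null hypothesis, and $\epsilon_1+\epsilon_2<1$.

1. A weighted optimum over the region cannot be approximated by any algorithm that takes the source, including its alphabets, as input.
2. On some fixed finite alphabets, the region has no finite-letter formula with bounded auxiliary alphabets.
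3. For a family of sources, we prove an explicit outer bound and determine exactly when it is attained.

Section II defines the problem, Section III states the results, and Section IV proves them. The appendices contain the preliminary lemmas and the proofs of two structural theorems.

## II. Preliminaries and System Model

### A. Notations and Definitions

Alphabets are finite and $\log$ has base two. We write $[N]=\{1,\dots,N\}$ and $v_J=(v_i)_{i\in J}$. A *random set of density $p$* contains each index independently with probability $p$, independently of the source and the code. A sequence $x^n$ is *typical* if it has no letter of probability zero and each letter frequency is within $n^{-1/4}$ of its probability. Asymptotic notation refers to $n\to\infty$ with the source fixed.

**Definition 1 (Finite-letter formula).** Fix the source alphabets. A region $\mathcal R_p$, depending on the source distribution $p$, has a *finite-letter formula* if $\{(p,z):z\in\mathcal R_p\}$ is first-order definable in $(\mathbb R,+,\times,<,\exp)$, with real constants allowed.

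This includes every description by finitely many entropy inequalities and Markov conditions on a bounded number of source letters and auxiliary variables of bounded cardinality. Unions and intersections over auxiliary distributions, convex hulls and closures may be nested finitely often.

### B. System Model and Problem Formulation

The letters $(X,S_1,S_2,Z_1,Z_2)$ are i.i.d., with law

$$\mathcal H_0:\ p_{XS_1S_2Z_1Z_2},\qquad\qquad \mathcal H_1:\ p_{XS_1S_2}\,p_{Z_1Z_2}.$$

A possibly stochastic encoder maps $X^n$ to $(M_0,M_1,M_2)$, where $M_i$ takes at most $2^{nR_i}$ values. Detector $\ell\in\{1,2\}$ decides from $(Z_\ell^n,M_0,M_\ell)$. Its type I and type II error probabilities are $\alpha_{n,\ell}$ and $\beta_{n,\ell}$.

**Definition 2.** The region $\mathcal R(\boldsymbol\epsilon)$ is the closure of the set of $(\boldsymbol\theta,\boldsymbol R,\boldsymbol\Lambda)$ for which some sequence of codes satisfies, for $\ell=1,2$,

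$$\limsup\alpha_{n,\ell}\le\epsilon_\ell,\qquad \liminf -\tfrac1n\log\beta_{n,\ell}\ge\theta_\ell,\qquad \liminf\tfrac1nH(S_\ell^n|Z_\ell^n,M_0,M_\ell)\ge\Lambda_\ell .$$

The equivocation is evaluated under $\mathcal H_0$.

*Remark.* Under $\mathcal H_1$ the equivocation is $H(S_\ell^n|M_0,M_\ell)$, which is no smaller, so imposing the same constraint there changes nothing. We use a lower limit for the exponents where [1] has an upper limit, so that both detectors are served at the same blocklengths.

We study one weighted optimum, taken with perfect privacy and zero private rates:

$$C_{\boldsymbol\epsilon}(p)=\sup\Big\{\theta_1+\theta_2-\tfrac65R_0:\ \big(\boldsymbol\theta,(R_0,0,0),\boldsymbol\Lambda\big)\in\mathcal R(\boldsymbol\epsilon),\ \Lambda_\ell=H(S_\ell|Z_\ell)\Big\}.$$

Call a source *plain* if $X=(Z_1,Z_2)$ and $S_1=S_2=S$, where $S$ is uniform and independent of each $Z_\ell$ separately.

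## III. Main Result

Throughout, $\boldsymbol\epsilon\in[0,1)^2$ is fixed with $\epsilon_1+\epsilon_2<1$.

**Theorem 1.** *No algorithm, given a plain source $p$ with rational probabilities on arbitrary finite alphabets, prints a sequence of rational upper bounds converging to $C_{\boldsymbol\epsilon}(p)$. No algorithm returns $C_{\boldsymbol\epsilon}(p)$ to within one bit for all such sources.*

**Theorem 2.** *There are fixed finite alphabets on which $\mathcal R(\boldsymbol\epsilon)$ has no finite-letter formula, even for plain sources.*

*Remark.* The alphabets are large, and we make no claim about small ones. Descriptions with auxiliary alphabets of unrestricted size are not excluded, but by Theorem 1 they cannot be evaluated algorithmically in general. Theorem 2 does not depend on [11], [12].

Both theorems come from an exact correspondence with the following problem.

**Definition 3 (Packing).** A *packing system* consists of:

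- a finite set $\mathcal E$ of *tile types*, with disjoint nonempty finite sets $\Sigma_e$ of *ports* for $e\in\mathcal E$;
- a symmetric *conflict* relation on $\Sigma=\bigcup_e\Sigma_e$ that contains $\Sigma_e\times\Sigma_e$ for every $e$;
- a set of *links* $(\sigma,\tau;\sigma',\tau')$, where $\sigma\ne\tau$ lie in $\Sigma_e$, $\sigma'\ne\tau'$ lie in $\Sigma_{e'}$, and $e\ne e'$.

A tile of type $e$ has one *slot* for each port in $\Sigma_e$. A *packing* of finitely many tiles assigns a *key* in $[N]$ to each slot, subject to two rules.

**(P1)** Distinct slots with conflicting ports have distinct keys.

**(P2)** For each link, if the $\sigma$-slot of one tile and the $\sigma'$-slot of another share a key, then the $\tau$-slot of the first and the $\tau'$-slot of the second share a key.

A packing with $n_e$ tiles of type $e$ has *count vector* $(N,(n_e)_e)$. Let $\mathcal K$ be the closed cone generated by the count vectors.

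Packings are preserved by disjoint unions, deletion of tiles, and addition of tiles on fresh keys. Since every port conflicts with itself, a key carries at most $|\Sigma|$ slots. A vector $\nu$ lies in $\mathcal K$ exactly when there are packings with count vectors $n\nu+o(n)$, for all $n$ or equivalently for infinitely many $n$.

**Theorem 3.** *From a packing system one can compute finite alphabets, rational distributions $\mu$ and $\mu_1$, and a family of plain sources $p_\nu$ with the following properties. The index $\nu$ is a probability vector on $\{0\}\cup\mathcal E$, and $p_\nu$ is linear in $\nu$ with rational coefficients. For every $\nu$,*

$$C_{\boldsymbol\epsilon}(p_\nu)\le C^*(\nu):=H(Z_1)+H(Z_2)-\tfrac65H(X)-\nu_0\big(2H(\mu_1)-\tfrac65H(\mu)\big),$$

*with equality if and only if $\nu\in\mathcal K$.*

## IV. Proof of the Main Result

Subsection A constructs the source. Subsection B states two theorems about its conditional law given a message. Subsection C uses them to prove Theorem 3, and Subsection D deduces Theorems 1 and 2.

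### A. The source associated with a packing system

Let $q=2^h$ and identify $\mathbb F_q$ with $\mathbb F_2^h$. Allocate its $h$ coordinates as follows:

- two *conflict bits* to each unordered conflicting pair of ports, including each pair $\{\sigma,\sigma\}$;
- two *data bits*, numbered $0$ and $1$, and one *selector bit* to each link;
- one *weight bit*.

Conflict, data and selector bits are called *test bits*. Let $L$ be the number of bits allocated so far. The other $h-L$ are *main bits*. Put $r=2^{4L+2}$ and $\rho=2q^{-1/2}$, and choose $h$ so large that

$$C_0\,\rho\,(9r)^4\le\tfrac14,\tag{1}$$

where $C_0\ge1$ is the absolute constant of Lemma 6.

Define $w(x)=q^{-1}(1\pm\eta)$ on $\mathbb F_q$. The sign is given by the weight bit, and $\eta\in(0,\frac14)$ is a rational, injective function of the test bits. Thus $w(x)$ determines the test bits of $x$. Under $w$, the test and main bits are jointly uniform.

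A *point* $(x,y)\in\mathbb F_q^2$ and a *line* $(x',y')\in\mathbb F_q^2$ form a *flag* if $y+y'=xx'$. Two distinct points lie on at most one line, and on exactly one if their first coordinates differ. The same holds with points and lines exchanged. The *bits* of a point or line are those of its first coordinate, and the *label* of a flag is $x+x'$.

Let $\mu$ be the law on flags under which $x,x',y$ are independent, $x,x'\sim w$, and $y$ is uniform. The point and the line have the same marginal $\mu_1$. Given either one, the test and main bits of the label are uniform.

To generate a source letter, draw $T\sim\nu$. If $T=0$, draw one flag from $\mu$ and call the letter a key. If $T=e$, draw independent flags from $\mu$ for the slots of a tile of type $e$. Let $Z_1$ consist of $T$ and the points, let $Z_2$ consist of $T$ and the lines, and put $X=(Z_1,Z_2)$.

The *secret bits* of a key are the main bits of its label. The secret bits of a tile of type $e$ are read from the labels of its slots:

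1. For each port $\sigma\in\Sigma_e$ and each conflicting pair containing $\sigma$, take that pair's two bits from the $\sigma$-slot.
2. For each link $(\sigma,\tau;\sigma',\tau')$ with $\sigma\in\Sigma_e$, take its data bit number $c$ from the $\sigma$-slot, where $c$ is its selector bit in the $\tau$-slot.
3. For each link with $\sigma'\in\Sigma_e$, take its data bit number $1-c$ from the $\sigma'$-slot, where $c$ is its selector bit in the $\tau'$-slot.

Finally, $S$ is the list of secret bits, padded to a fixed length by independent fair bits.

These rules have the following property.

**(U)** *Give the keys of a packing independent flags with law $\mu$, and copy each key's flag into its slots. Then the secret bits of all keys and tiles are jointly uniform given all the points, and also given all the lines.*

To see this, condition also on the selector bits of the labels. Each secret bit is then a main, conflict or data bit of some key's label. By (P1), no conflict bit is read twice, and the data bits of a link at a given key are read by at most one $\sigma$-slot and one $\sigma'$-slot. If both are present, (P2) gives them the same selector, so they read different bits.

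Applying (U) to a single tile or key shows that $p_\nu$ is plain.

### B. Two structural theorems

Once $T^n$ is fixed, write the rest of $X^n$ as $\omega=(s,t,a,b)$. Here $(s_i,t_i)_{i\in[N]}$ are the flags of the keys and $(a_j,b_j)_{j\in[m]}$ are the flags of the slots, with points listed first. Let $S(\omega)$ be the list of all secret bits, and let $\kappa$ be its length.

An *array* is a sequence of laws of $\omega$, along $n\to\infty$, each having a fixed $T^n$ and supported on typical sequences $X^n$. An array is *private* if

$$H(S(\omega)|s,a)\ge\kappa-o(n),\qquad H(S(\omega)|t,b)\ge\kappa-o(n).$$

Write

$$D=D(P_{st}\|\mu^N),\qquad D_s=D(P_s\|\mu_1^N),\qquad D_t=D(P_t\|\mu_1^N).$$

**Theorem 4.** *Every private array satisfies*

$$H(a,b|s,t)\le\tfrac{13}{16}\big[H(a|s)+H(b|t)\big]+o(n),\tag{2}$$

$$D_s+D_t\le\tfrac87D+o(n).\tag{3}$$

*Proof.* See Appendix B.

Call a private array *tight* if $D$, $H(a|s)$ and $H(b|t)$ are all $o(n)$.

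**Theorem 5.** *If a tight array exists, then $\nu\in\mathcal K$.*

*Proof.* See Appendix C.

### C. Proof of Theorem 3

*Step 1: A packing gives an optimal code.*

Let $\nu\in\mathcal K$. We achieve perfect privacy and vanishing type I errors with

$$R_0=H(X)-\nu_0H(\mu),\qquad \theta_\ell=H(Z_\ell)-\nu_0H(\mu_1),$$

which gives the value $C^*(\nu)$.

Choose a packing with count vector $n\nu-o(n)$ whose counts do not exceed those of any typical $X^n$. Identify its keys with the first key letters of $X^n$, and copy their flags into its slots. This produces $n_e$ *virtual tiles* of type $e$. Each has law $\mu^{\Sigma_e}$ and shares keys with boundedly many others. By Chebyshev's inequality, with probability $1-o(1)$, both these tiles and the first $n_e$ actual tiles of type $e$ have empirical counts $n_e\mu^{\Sigma_e}+o(n)$.

On this event, permute the virtual tiles of each type uniformly at random. By the bound on the size of a type class, they agree with the actual tiles in all but $o(n)$ places with probability at least $2^{-nR'-o(n)}$, where $R'=\sum_e\nu_e|\Sigma_e|H(\mu)$. Random selection therefore gives a fixed list of $2^{nR'+o(n)}$ tuples of permutations that contains a successful tuple with probability $1-o(1)$.

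The common message $M$ contains $T^n$, the index of a successful tuple, and the positions and values of the $o(n)$ unmatched tiles. In all other cases it is a failure symbol. Its rate is $H(T)+R'+o(1)=R_0+o(1)$.

Detector 1 accepts $\mathcal H_0$ when $Z_1^n$ is the first component of a typical sequence, has the announced $T^n$, and has the slot points that $M$ prescribes from its own key points. Its type I error vanishes. For each message it accepts at most $2^{n\nu_0H(\mu_1)+o(n)}$ sequences, each of probability $2^{-nH(Z_1)+o(n)}$. This gives the exponent $\theta_1$.

For privacy, note that $(M,s,t)$ determines $X^n$, and $M$ determines $T^n$, with probability $1-o(1)$. Hence

$$H(s,t|M,T^n)\ge nH(X)-nR_0-o(n)=H(s,t|T^n)-o(n),$$

so $I(M;s,t|T^n)=o(n)$. By (U), the secret bits of the keys and virtual tiles have entropy within $o(n)$ of the maximum given $(M,T^n,s)$. Except on failure, these variables determine $Z_1^n$, and the actual secret bits differ from the virtual ones by a known permutation and $o(n)$ changes. The padding is independent. Thus $H(S^n|Z_1^n,M)\ge nH(S)-o(n)$. Detector 2 is symmetric.

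*Step 2: A code gives a private array.*

Let $c\le C_{\boldsymbol\epsilon}(p_\nu)$ be real. A diagonal choice gives codes along $n\to\infty$, and numbers $\theta_\ell,R_0$ depending on $n$, such that

$$\theta_1+\theta_2-\tfrac65R_0\ge c-o(1),\qquad \alpha_{n,\ell}\le\epsilon_\ell+o(1),\qquad \beta_{n,\ell}\le2^{-n\theta_\ell}.$$

The private messages have $o(n)$ bits. So $M=(M_0,M_1,M_2)$ has at most $nR_0+o(n)$ bits, and $H(S^n|Z_\ell^n,M)\ge nH(S)-o(n)$.

Let $\mathcal L_\ell(M)$ be the set of sequences that Detector $\ell$ accepts and that are $\ell$-th components of typical sequences. Under $\mathcal H_1$, $Z_\ell^n$ is independent of $M$. Therefore

$$\mathbb E|\mathcal L_\ell(M)|\le2^{n(H(Z_\ell)-\theta_\ell)+o(n)}.$$

Under $\mathcal H_0$, consider the event that $X^n$ is typical, both detectors accept, and neither list exceeds $n$ times this bound. Its probability is at least $1-\epsilon_1-\epsilon_2-o(1)$, which is bounded away from zero. Condition on it. In the new law,

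$$H(Z_\ell^n|M)\le n(H(Z_\ell)-\theta_\ell)+o(n),\qquad H(X^n|M)\ge n(H(X)-R_0)-o(n).$$

The second inequality holds because each value of $X^n$ now has probability at most $2^{-nH(X)+o(n)}$. Consequently,

$$\tfrac65H(X^n|M)-H(Z_1^n|M)-H(Z_2^n|M)\ge n\big[c+\tfrac65H(X)-H(Z_1)-H(Z_2)\big]-o(n).\tag{4}$$

The privacy deficits $n\log|\mathcal S|-H(S^n|Z_\ell^n,M)$ remain $o(n)$. Indeed, revealing whether the event occurred costs at most one bit, and the deficit on its complement is nonnegative.

Conditioning also on $T^n$ increases the left side of (4) by $\frac45H(T^n|M)$. It keeps the privacy deficits unchanged, since $T^n$ is part of $Z_\ell^n$. By Markov's inequality, they are $o(n)$ for a set of values of $(M,T^n)$ of probability $1-o(1)$. All entropies involved are $O(n)$, so some value in this set also satisfies (4). Fixing that value gives a private array.

*Step 3: Applying the structural theorems.*

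By typicality, $H(s,t)=n\nu_0H(\mu)-D+o(n)$ and $H(s)=n\nu_0H(\mu_1)-D_s+o(n)$, and likewise for $t$. Thus (4) becomes

$$\tfrac65H(a,b|s,t)-H(a|s)-H(b|t)+D_s+D_t-\tfrac65D\ge n\big(c-C^*(\nu)\big)-o(n).$$

By Theorem 4, the left side is at most

$$-\tfrac1{40}\big[H(a|s)+H(b|t)\big]-\tfrac2{35}D+o(n).$$

Hence $c\le C^*(\nu)$. If $c=C^*(\nu)$, the array is tight, and Theorem 5 gives $\nu\in\mathcal K$. ∎

### D. Proofs of Theorems 1 and 2

Fix a finite set $\Gamma$, a finite color set $\mathcal C$ and a radius $d\ge2$. Let $B_d$ be the ball of radius $d$ in the free group on $\Gamma$. A *pattern* is a map $e:B_d\to\mathcal C$ such that $e(g)=e(g')$ implies $e(\gamma g)=e(\gamma g')$ for all $g,g'\in B_{d-1}$ and $\gamma\in\Gamma^{\pm1}$.

Consider an action of the free group on a finite colored set. A point $y$ is *clean* if distinct points of $B_d\,y$ have distinct colors. Its pattern is then $g\mapsto\operatorname{color}(gy)$. Let $\Phi$ be the set of limits of pattern frequency vectors of colored actions in which the fraction of clean points tends to one.

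**Lemma 1.** *One can compute a packing system, whose tile types are the patterns, such that a probability vector $\lambda$ lies in $\Phi$ if and only if $(1,\lambda)\in\mathcal K$.*

*Proof.* The ports of $e$ are the pairs $(e,c)$ with $c\in e(B_d)$. Its *root* is $(e,e(1))$. Ports $(e,c)$ and $(e',c')$ conflict in each of these cases:

- $e=e'$, or $c\ne c'$, or both ports are roots;
- $c=e(g)$, $c'=e'(g')$ and $e(\gamma g)\ne e'(\gamma g')$ for some $g,g'\in B_{d-1}$ and $\gamma\in\Gamma^{\pm1}$.

For $e\ne e'$, include the link $((e,c),(e,\bar c);(e',c),(e',\bar c))$ whenever $c=e(g)=e'(g')$ and $\bar c=e(\gamma g)=e'(\gamma g')\ne c$ for some such $g,g',\gamma$.

Given a colored action, use its points as keys. For each clean $y$ with pattern $e$, place a tile whose slot $(e,e(g))$ has key $gy$. Two slots on one key agree on its color and on the colors of its neighbors. If they also have the same tile type, or are both roots, then they come from the same $y$ and coincide. This proves (P1). Rule (P2) holds because both second slots go to the $\gamma$-neighbor of the shared key.

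Conversely, take packings with $N$ keys and $N\lambda+o(N)$ tiles. Roots have distinct keys, so all but $o(N)$ keys are the root of exactly one tile. If $y$ is the root of a tile of type $e$, color it $e(1)$, and let $y_g$ be the key of that tile's slot $(e,e(g))$. Color the other keys arbitrarily.

Call $y$ *inner* if all $y_g$ are roots, and *deep* if all $y_g$ are inner. Keys carry boundedly many slots, so all but $o(N)$ keys are deep. For inner $y$, the key $y_g$ has color $e(g)$, and

$$(y_g)_\gamma=y_{\gamma g}\qquad(g\in B_{d-1},\ \gamma\in\Gamma^{\pm1}).\tag{5}$$

If $y_g=y$, then $e(g)=e(1)$, and (5) follows from the definition of a pattern. Otherwise let $e'$ be the type of the tile rooted at $y_g$. Absence of conflict gives $e'\ne e$, $e'(1)=e(g)$ and $e'(\gamma)=e(\gamma g)$. If $e(\gamma g)=e(g)$, both sides of (5) equal $y_g$. If not, a link gives (5).

In particular $(y_\gamma)_{\gamma^{-1}}=y$ for inner $y$. So for $\gamma\in\Gamma$, the map $y\mapsto y_\gamma$ is injective on inner keys, and we extend it to a permutation of $[N]$. By (5) and induction on word length, $gy=y_g$ for all deep $y$ and $g\in B_d$. Thus every deep key is clean and has the pattern of its tile. ∎

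*Proof of Theorem 1.* A *subgroup test* is a rational distribution on finitely many pairs $(W,\delta)$. Here $W$ is a finite subset of the free group on $\Gamma$, and $\delta$ maps subsets of $W$ to $\{0,1\}$. The *sofic value* of the test is the supremum, over finite actions, of $\Pr[\delta(W\cap\operatorname{Stab}(y))=1]$ for a uniform point $y$. By [11], [12], no algorithm approximates the sofic value of a given test to a given accuracy.

Given a test, take $d\ge2$ with every $W\subseteq B_d$, and use $|B_{2d}|$ colors. Greedy coloring makes every point of any finite action clean. At a clean point, the acceptance probability is a number $v_e\in[0,1]$ determined by its pattern. So the sofic value is $\max_{\lambda\in\Phi}\sum_e\lambda_ev_e$.

For rational $c$, this value is less than $c$ if and only if the following holds for some positive integer $Q$: we have $(1,\lambda)\notin\mathcal K$ for each of the finitely many $\lambda\in Q^{-1}\mathbb Z_{\ge0}^{\mathcal E}$ with

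$$1-\frac{|\mathcal E|}Q\le\sum_e\lambda_e\le1,\qquad \sum_e\lambda_ev_e\ge c-\frac{|\mathcal E|}Q.$$

Indeed, if the value is at least $c$, rounding down a maximizer violates the condition for every $Q$. If the condition is violated for every $Q$, a limit point and Lemma 1 show that the value is at least $c$.

By Theorem 3, $(1,\lambda)\notin\mathcal K$ is equivalent to $C_{\boldsymbol\epsilon}(p_\nu)<C^*(\nu)$, where $\nu$ is the normalization of $(1,\lambda)$. The number $C^*(\nu)$ is computable. Convergent upper bounds on $C_{\boldsymbol\epsilon}$ would eventually certify each such inequality, and hence approximate the sofic value from above. Enumerating finite actions approximates it from below. This is a contradiction.

Finally, grouping letters into blocks gives $C_{\boldsymbol\epsilon}(p^{\otimes k})=kC_{\boldsymbol\epsilon}(p)$, and $p^{\otimes k}$ is plain. An algorithm with error one would therefore give error $1/k$ for every $k$. ∎

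*Proof of Theorem 2.* Take $\Gamma=\{\gamma_1,\gamma_2\}$, $d=2$ and $\mathcal C=\{0,1,2\}\times[\,|B_4|\,]$. Lemma 1 and Theorem 3 give fixed alphabets. A finite-letter formula on them would make $\Phi$ definable in $(\mathbb R,+,\times,<,\exp)$.

Let $z(y)$ be the first component of the color of $y$. Restrict to those $\lambda\in\Phi$ that are supported on patterns satisfying

$$\gamma_1\gamma_2y=\gamma_2\gamma_1y,\qquad\quad z(\gamma_2y)=1\iff z(y)\ne0\ \text{and}\ z(\gamma_1y)\ne0 .$$

Let $f_1$, $f_2$ and $f_*$ be the frequencies of $\{z(y)=1\}$, $\{z(y)=2\}$ and $\{z(y)=2\ne z(\gamma_1y)\}$. They are linear in $\lambda$. We claim that for each integer $k\ge1$,

$$f_1\ge kf_2-\tfrac{k(k+1)}2f_*.\tag{6}$$

In an approximating action, the set $V_i=\{y:z(y)=\dots=z(\gamma_1^iy)=2\}$ has density at least $f_2-if_*-o(1)$. Discard the vanishing fraction of points within distance $2k+2$ of a violation of the two rules. For the remaining $y\in V_i$ with $i\le k$, the rules give $z(\gamma_2y)=\dots=z(\gamma_2^iy)=1$. The sets $\gamma_2^iV_i$ are disjoint, because $i$ is the number of $\gamma_2^{-1}$ steps to the first point with $z\ne1$. Summing over $1\le i\le k$ proves (6).

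On a large two-dimensional torus, place a row of $l$ twos, the triangle of ones forced above it, and zeros elsewhere. With a clean coloring, this gives $f_*:f_2:f_1=1:l:l(l-1)/2$. Equality holds in (6) for $l=k$ and $l=k+1$. Since $\Phi$ is convex, the definable function

$$x\mapsto\inf\{f_1/f_*:\ f_*>0,\ f_2=xf_*\}$$

equals $kx-k(k+1)/2$ on $[k,k+1]$. Its points of nondifferentiability in $(1,\infty)$ form the set $\{2,3,\dots\}$, which would then be definable. This contradicts Wilkie's theorem [17] that every definable subset of $\mathbb R$ in this structure is a finite union of points and intervals. ∎

## Appendix A: Preliminary Lemmas

**Lemma 2 (Standard facts).**

1. (Shearer.) *If $J$ has density $p$, then $H(V_J|J,C)\ge pH(V|C)$.*
2. *If $A$ and $B$ are independent given $C$ under $Q$, then $I_P(A;B|C)\le D(P\|Q)$.*
3. $H(A|C)\le H(A|B,C)+H(A|B',C)+I(B;B'|C)$.
4. (Fano.) *If a vector $V$ of length $O(n)$ over a fixed alphabet can be estimated from $C$ with $o(n)$ expected errors, then $H(V|C)=o(n)$.*
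5. (Marton [18].) *If $Q$ is a product law on $m$ coordinates, then $P$ and $Q$ have a coupling with expected Hamming distance at most $\sqrt{mD(P\|Q)}$.*
6. (Friedgut–Kalai–Naor [19].) *If $\varphi:\{\pm1\}^N\to\{\pm1\}$ has Fourier weight at least $1-\eta$ on level one, then it differs from some $x_i$ or $-x_i$ with probability $O(\eta)$, with an absolute constant.*

The next lemma is a form of the pinning argument of [20].

**Lemma 3.** *Let $A,B$ be vectors of length $m=O(n)$ over fixed alphabets with $I(A;B|C)=o(n)$. Then some fixed set $\Pi$ of size $o(n)$ satisfies $\sum_jI(A_j;B_j|C,A_\Pi,B_\Pi)=o(n)$.*

*Proof.* For indices $j_1,\dots,j_k$ and $\Pi_l=\{j_1,\dots,j_{l-1}\}$, the chain rule gives

$$\sum_{l\le k}I(A_{j_l};B_{j_l}|C,A_{\Pi_l},B_{\Pi_l})\le I(A;B|C).$$

Average over independent uniform indices. For some $\Pi$ with $|\Pi|<k$, the sum in the statement is at most $(m/k)I(A;B|C)$. Choose $k=o(n)$ with $I(A;B|C)/k\to0$. ∎

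The next lemma is a robust form of the fact that a point and its line have no common information in the sense of Gács and Körner.

**Lemma 4.** *There is $c>0$, depending only on $\mu$, with the following property. For random flags $(s,t)$ indexed by a set $I$, any $J\subseteq I$, and any random variables $F,C$,*

$$cH(F|C)\le H(F|C,s_J,t_{I\setminus J})+H(F|C,t_J,s_{I\setminus J})+2D(P_{st|C}\|\mu^I|P_C).$$

*Proof.* For a law $Q$ on flags with marginals $Q_1,Q_2$,

$$2D(Q\|\mu)-D(Q_1\|\mu_1)-D(Q_2\|\mu_1)=D(Q\|Q_1\mu_{t|s})+D(Q\|Q_2\mu_{s|t}).$$

The incidence graph is connected, so the linear map $Q\mapsto(Q-Q_1\mu_{t|s},\,Q-Q_2\mu_{s|t})$ vanishes only on multiples of $\mu$. By Pinsker's inequality, the right side is at least a constant times $\|Q-\mu\|^2$. By the $\chi^2$ bound on divergence, it is therefore at least $cD(Q\|\mu)$ for some $c\in(0,1)$. Thus

$$D(Q_1\|\mu_1)+D(Q_2\|\mu_1)\le(2-c)D(Q\|\mu).$$

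Apply this to each flag conditionally on the preceding flags. The chain rule and convexity give the same inequality for laws on flags indexed by $I$, with the two marginals replaced by those of $(s_J,t_{I\setminus J})$ and $(t_J,s_{I\setminus J})$. Averaging over the conditional laws given $(F,C)$ yields

$$I(F;s_J,t_{I\setminus J}|C)+I(F;t_J,s_{I\setminus J}|C)\le(2-c)\big[H(F|C)+D(P_{st|C}\|\mu^I|P_C)\big].$$

Rearranging proves the lemma. ∎

The next lemma parallels the classical fact that finite projective planes have no proper epimorphisms.

**Lemma 5.** *Let $g$ map points to points and $g'$ map lines to lines, taking flags to flags. Suppose that, under $\mu$, every value of $g(s)$ has conditional probability at most $\frac14$ given $t$, and likewise for $g'(t)$ given $s$. Then $g$ and $g'$ are bijections.*

*Proof.* Since $w\ge3/(4q)$, at most $q/3$ points of a line have the same image, and at most $q/3$ lines through a point have the same image.

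Suppose that $P\ne P'$ and $g(P)=g(P')$. Choose a line $l$ through $P$ that misses $P'$. At least $2q/3-1$ points $Q$ of $l$ satisfy $g(Q)\ne g(P)$ and are joined to $P'$ by a line. These joining lines are distinct. The image of each contains $g(P)$ and $g(Q)$, so it equals $g'(l)$. Hence $2q/3-1\le q/3$, which is impossible for $q>3$. The argument for $g'$ is symmetric. ∎

For a function $f$ on a product space, $f^{=k}$ denotes the degree-$k$ part of its Efron–Stein decomposition. We use the level-$k$ inequality of Keller, Lifshitz and Marcus, with $r_0^4$ in place of the smaller $r_0^2$ in the cited version.

**Lemma 6** ([21, Theorem 1.5]). *There is an absolute constant $C_0\ge1$ with the following property. Let $f$ be the indicator of a set of measure $\eta>0$ in a power of a finite probability space. Let $r_0>1$ and $1\le k\le\frac14\ln(1/\eta)$. Suppose that fixing any $l\le k$ coordinates leaves conditional measure at most $r_0^l\eta$. Then*

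$$\|f^{=k}\|_2^2\le\eta^2\Big(\frac{C_0r_0^4\ln(1/\eta)}{k}\Big)^k.$$

Call a set $A$ of $N$-tuples of points, or of lines, *$\gamma$-spread* if $\mu_1^N(A\mid s_K=z)\le\gamma r^{|K|}$ for every $K\subseteq[N]$ and every $z$.

**Lemma 7.** *If $A$ is $\gamma$-spread and $B$ is $\gamma'$-spread, then $\mu^N(s\in A,\,t\in B)\le14(\gamma\gamma')^{7/8}$.*

*Proof.* The maximal correlation of $\mu$ is at most $\rho$. To check this, expand mean-zero functions $f(x,y)$ and $g(x',y')$ in the additive characters $\psi$ of their second coordinates:

$$\mathbb E_\mu[fg]=\sum_\psi\sum_{x,x'}w(x)w(x')\hat f(x,\psi)\hat g(x',\psi)\psi(xx').$$

The trivial character contributes zero. For the others, the matrix $(\psi(xx'))$ has operator norm $\sqrt q$. Since $w\le5/(4q)$, the sum is at most $\rho\|f\|_2\|g\|_2$ in absolute value.

Put $\operatorname{St}(A)=\sum_k\rho^k\|1_A^{=k}\|_2^2$. Taking tensor products and applying Cauchy–Schwarz gives

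$$\mu^N(s\in A,\,t\in B)\le\sqrt{\operatorname{St}(A)\operatorname{St}(B)}.$$

It remains to show $\operatorname{St}(A)\le14\gamma^{7/4}$, and we may assume $\gamma<1$. The quantity $\operatorname{St}(A)$ is the probability that a random tuple lies in $A$ both before and after each coordinate is resampled with probability $1-\rho$. So it increases with $A$ and is unchanged by dummy coordinates.

Add many dummy coordinates. Let $A'$ be the union of $A$ with the event that the number of dummy coordinates equal to a fixed symbol is divisible by $\lceil1/\gamma\rceil$. As the number of dummies grows, this event has probability tending to $1/\lceil1/\gamma\rceil$, even after fixing any bounded number of coordinates. So we can arrange that $A'$ has measure $\eta\in[\gamma/3,3\gamma]$ and satisfies the hypothesis of Lemma 6 with $r_0=9r$.

By (1), the levels $k\le\frac14\ln(1/\eta)$ contribute at most

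$$\eta^2\sum_{k\ge0}\frac{(\frac14\ln(1/\eta))^k}{k!}=\eta^{7/4}$$

to $\operatorname{St}(A')$. The other levels contribute at most $\rho^{\frac14\ln(1/\eta)}\eta\le\eta^2$, since $\rho\le e^{-4}$. Hence $\operatorname{St}(A)\le2(3\gamma)^{7/4}\le14\gamma^{7/4}$. ∎

## Appendix B: Proof of Theorem 4

For a slot $j$ with port $\sigma$, let $u_j$ and $v_j$ be the two conflict bits of the pair $\{\sigma,\sigma\}$ in $a_j$ and in $b_j$, respectively. Their sum is part of $S(\omega)$. So is the sum of the main bits of $s_i$ and $t_i$. Privacy therefore gives

$$H(u|t,b),\ H(v|s,a)\ \ge\ 2m-o(n),\tag{7}$$

$$H(\operatorname{main}(s)|t),\ H(\operatorname{main}(t)|s)\ \ge\ (h-L)N-o(n).\tag{8}$$

*Proof of (2).* Let $(s',a')$ be a conditionally independent copy of $(s,a)$ given $(t,b)$, and put $J=\{j:u_j\ne u'_j\}$. Two distinct points lie on at most one line, so $(a,a')$ determines $(J,b_J)$.

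By (7), the conditional law of $(u,u')$ given $(t,b)$ has mean divergence $o(n)$ from uniform. By Lemma 2(5), $J$ can be coupled with a set $J^*$ of density $\frac34$, independent of $(t,b)$, so that $\mathbb E|J\triangle J^*|=o(n)$. Parts (4) and (1) of Lemma 2 give

$$H(b|t,a,a')\le H(b|t,J^*,b_{J^*})+o(n)\le\tfrac14H(b|t)+o(n).$$

Conditional independence gives $H(a'|s',s,t,a,b)=H(a|s,t,b)$ and $I(b;s'|s,t,a)\le I(b,s,a;s'|t)=I(b;s|t)$. Therefore

$$\begin{aligned}H(a|s,t)&\ge H(a'|s',s,t,a)\\&=H(b|s',s,t,a)+H(a'|s',s,t,a,b)-H(b|s',s,t,a,a')\\&\ge H(b|s,t,a)-I(b;s|t)+H(a|s,t,b)-\tfrac14H(b|t)-o(n)\\&=2H(a,b|s,t)-H(a|s,t)-\tfrac54H(b|t)-o(n).\end{aligned}$$

Thus $2H(a,b|s,t)\le2H(a|s)+\frac54H(b|t)+o(n)$. Adding the symmetric inequality proves (2).

*Proof of (3).* We will use the fact that a log-likelihood ratio $\log(P/Q)$ has negative part of mean $O(1)$ under $P$.

Form a Markov chain $s^0,t^1,s^1,t^2,s^2$ in which every adjacent pair has law $P_{st}$. Let $V$ list the main bits of the last four vectors. By (8) and the Markov property, $H(V|s^0)\ge4(h-L)N-o(n)$. By Markov's inequality, there is an event $G$ of probability $1-o(1)$ on which

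$$P(V|s^0)\le2^{-4(h-L)N+o(n)}.$$

Define the measure $\tilde P(\cdot)=P(s^2\in\cdot\,,G)$. It is dominated by $P_s$ and has mass $1-o(1)$. Hence $\tilde P(s)\ge P_s(s)/2$ with probability $1-o(1)$.

There are $q$ walks of length two from a point to itself in the incidence graph, and at most one to any other point. So at most $2q^2$ walks of length four join two given points. Fixing $s^0$ and $s^2_K$ thus leaves at most $(2q^2)^{|K|}\,2^{4(h-L)(N-|K|)}$ values of $V$. Since $\mu_1\ge3/(4q^2)$, we obtain, uniformly in $K$ and $z$,

$$\tilde P(s_K=z)\le2^{o(n)}\big(2^{4L+1}q^{-2}\big)^{|K|}\le2^{o(n)}r^{|K|}\mu_1^K(z).$$

Let $\imath_s,\imath_t,\imath_{st}$ be the log-likelihood ratios whose means are $D_s,D_t,D$. The last bound shows that

$$A_\alpha=\{s:\ \imath_s\ge\alpha,\ \tilde P(s)\ge P_s(s)/2\}$$

is $2^{-\alpha+o(n)}$-spread. Define $B_\beta$ symmetrically for $t$. By Lemma 7, for some $\delta_n=o(n)$ independent of $\alpha$ and $\beta$,

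$$\mu^N(s\in A_\alpha,\,t\in B_\beta)\le2^{-\frac78(\alpha+\beta)+\delta_n}.$$

Consequently,

$$P\big(s\in A_\alpha,\ t\in B_\beta,\ \imath_{st}\le\tfrac78(\alpha+\beta)-\delta_n-\sqrt n\big)\le2^{-\sqrt n}.$$

Each of the three ratios is at most $O(n)$, and is below $-\sqrt n$ with probability at most $2^{-\sqrt n}$. A union bound over $O(n^2)$ integer pairs $(\alpha,\beta)$ gives $\imath_{st}\ge\frac78(\imath_s+\imath_t)-o(n)$ with probability $1-o(1)$. The exceptional event contributes $o(n)$ to each mean. Taking expectations proves (3). ∎

## Appendix C: Proof of Theorem 5

If $\nu_0=1$ there is nothing to prove. Otherwise $m=\Theta(n)$. Then $2m-o(n)\le H(a)\le H(s)+o(n)$ by (7) and tightness, so $N=\Theta(n)$.

We repeatedly use the following observation. If $I(\Xi;\omega)=o(n)$, then conditioning on $\Xi$ increases each nonnegative deficit in the definitions of privacy and tightness by at most $o(n)$ on average. By Markov's inequality, we may fix a value of $\Xi$ and keep a tight array. We can preserve finitely many other nonnegative quantities of mean $o(n)$ at the same time. We call this *fixing* $\Xi$.

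For $J\subseteq[N]$, write $\Omega_J=(s_J,t_{J^c})$. In Steps 1–4, probabilities include an independent uniform slot $j$, and $J$ has density $p\in\{\frac38,\frac12\}$.

*Step 1: The variable $\Omega_J$ determines one end of almost every slot.*

By Lemma 2(2),

$$I(a;b|J,\Omega_J)\le D+H(a|s)+H(b|t)=o(n).$$

Apply Lemma 3, with $J$ drawn from the equal mixture of the two densities, and fix $(a_\Pi,b_\Pi)$. We now have $I(a_j;b_j|j,J,\Omega_J)\to0$ for both densities.

A product law supported on flags has a constant point or a constant line. By compactness, a law on flags with small mutual information has a nearly constant point or line.

Let $\hat a_j(J)$ and $\hat b_j(J)$ be the most likely values of $a_j$ and $b_j$ given $\Omega_J$. Put $\chi_j(J)=1$ if the posterior probability of $\hat a_j(J)$ is at least that of $\hat b_j(J)$, and $\chi_j(J)=0$ otherwise. Then

$$\Pr[\chi_j(J)=1,\ \hat a_j(J)\ne a_j]+\Pr[\chi_j(J)=0,\ \hat b_j(J)\ne b_j]\to0.\tag{9}$$

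*Step 2: Properties of $\chi_j$.*

Bounding entropy by cross entropy gives

$$H(s_J|J,t)\le p\,\mathbb E[-\log\mu^N(s|t)]\le p\big(H(s|t)+D\big).$$

Shearer's inequality gives $H(s_J|J,t,u)\ge pH(s|t,u)$. Hence $I(u;s_J|J,t)\le2pm+o(n)$. By (7) and symmetry,

$$H(u|J,t,s_J)\ge2(1-p)m-o(n),\qquad H(v|J,s,t_{J^c})\ge2pm-o(n).\tag{10}$$

By (9) and subadditivity, the two left sides are at most $2m\Pr[\chi_j(J)=0]+o(n)$ and $2m\Pr[\chi_j(J)=1]+o(n)$, respectively. Therefore

$$\Pr[\chi_j(J)=1]\to p,\tag{11}$$

and these upper and lower bounds agree up to $o(n)$.

The first bound in (10) survives conditioning on any $\xi$ with $H(\xi|J)=o(n)$. Slots with $\chi_j(J)=1$ contribute only $o(n)$ to it, so the others must contribute almost two bits each. Pinsker's inequality gives

$$\mathbb E\Big[1\{\chi_j(J)=0\}\,\big\|P_{u_j|j,J,t,s_J,\xi}-\mathrm{Unif}\big\|_1\Big]\to0.\tag{12}$$

Suppose that $K\subseteq J$ are coupled sets of densities $\frac38$ and $\frac12$. Then $(J,K,t,s_J)$ determines $\Omega_K$. On the event $\{\chi_j(K)=1,\chi_j(J)=0\}$, the estimate $\hat a_j(K)$ predicts $u_j$ by (9). By (12), it does so only a quarter of the time, up to $o(1)$. Thus

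$$\Pr[\chi_j(K)=1,\ \chi_j(J)=0]\to0.\tag{13}$$

For $J$ of density $\frac12$, we also claim that

$$\Pr[\chi_j(J)=\chi_j(J^c)=1]\to0.\tag{14}$$

Let $Y_j$ be the prediction of $u_j$ from $\hat a_j(J)$ if $\chi_j(J)=1$, and a blank otherwise. Define $Y'_j$ in the same way from $J^c$. Then $I(Y;Y'|J,t)\le I(s_J;s_{J^c}|J,t)\le D$. Lemma 3 gives $\xi$ with $H(\xi)=o(n)$ such that $I(Y_j;Y'_j|C)\to0$, where $C=(j,J,t,\xi)$.

Given $C$, the variable $u_j$ is asymptotically uniform by (7). Subtracting the part described by (12) and using (9), we get for each $z\in\{0,1\}^2$

$$\Pr[Y_j=z\,|\,C]-\tfrac14\Pr[\chi_j(J)=1\,|\,C]\to0\quad\text{in }L^1.$$

Let $\delta$ be the probability in (14). Approximate conditional independence shows that $Y_j$ and $Y'_j$ are nonblank and equal with probability $\delta/4+o(1)$. By (9), this probability is $\delta+o(1)$. This proves (14).

*Step 3: Almost every slot points to one key.*

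For fixed $(\omega,j)$, regard $\varphi(J)=2\chi_j(J)-1$ as a function on the uniform Boolean cube. Let $W_k$ be its Fourier weight at level $k$, averaged over $(\omega,j)$. By (11) and (14),

$$\sum_k(-1)^kW_k=\mathbb E[\varphi(J)\varphi(J^c)]\to-1,$$

so $W_0\to0$.

Let $J,J'$ be uniform sets that agree at each index independently with probability $\frac34$. Then $K=J\cap J'$ has density $\frac38$. By (11) and (13), $\mathbb E[\chi_j(J)\chi_j(J')]\ge\frac38-o(1)$. Hence

$$\tfrac12-o(1)\le\mathbb E[\varphi(J)\varphi(J')]=\sum_k2^{-k}W_k\le\tfrac14+\tfrac14W_1+\tfrac34W_0.$$

Thus $W_1\to1$ and $\mathbb E[\chi_j(J)\chi_j(J')]\to\frac38$. With (11) and (13), this gives $\chi_j(K)=\chi_j(J)\chi_j(J')$ with probability $1-o(1)$.

By Lemma 2(6), we can choose for each $(\omega,j)$ a key $i$ and one of the functions $1\{i\in J\}$, $1\{i\notin J\}$, so that the chosen function equals $\chi_j(J)$ with overall probability $1-o(1)$. The second choice has vanishing probability. Indeed, it makes $\chi_j(J)\chi_j(J')$ approximate $1\{i\notin J\cup J'\}$, and every function of $K$ differs from this indicator with probability at least $\frac14$.

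We obtain a map $\pi:[m]\to[N]$, depending on $\omega$, such that for uniform $J$,

$$\Pr\big[\chi_j(J)\ne1\{\pi_j\in J\}\big]\to0.\tag{15}$$

*Step 4: Making the pointers deterministic.*

Let $J_0$ be uniform, and put $F=(1\{\pi_j\in J_0\})_{j\in[m]}$. By (15), each of $\Omega_{J_0}$ and $\Omega_{J_0^c}$, together with $J_0$, estimates $F$ with $o(n)$ expected errors. Lemmas 2(4) and 4 give $H(F|J_0)=o(n)$.

Draw $\pi'$ from the conditional law of $\pi$ given $(J_0,F)$, conditionally independently of $\omega$. Since $J_0$ is independent of $\omega$, we have $I(\pi';\omega)\le H(F|J_0)=o(n)$. Also,

$$I(J_0;\pi,\pi')\le I(J_0,\pi;\pi')=I(J_0,F;\pi')=I(J_0,F;\pi)\le H(F|J_0)=o(n).$$

Form the graph on $[N]$ with an edge $\{\pi_j,\pi'_j\}$ whenever $\pi_j\ne\pi'_j$. Let $B$ be its set of nonisolated vertices. The maps $\pi$ and $\pi'$ give the same $F$, so $J_0$ is a union of connected components. Hence $H(J_0|\pi,\pi')\le N-\frac12\mathbb E|B|$, and $\mathbb E|B|=o(n)$. It follows that $\Xi=(\pi',B,s_B,t_B)$ satisfies $I(\Xi;\omega)=o(n)$.

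Take a fresh uniform $J$. The set $J\triangle B$ is also uniform and independent of $(\omega,j)$, so (9) and (15) apply to it. Moreover, $(J,\Omega_J,\Xi)$ determines $\Omega_{J\triangle B}$.

If $\pi'_j\in J$, then $\pi_j$ lies in $J$ or in $J\triangle B$, because either $\pi_j=\pi'_j$ or $\pi_j\in B$. For such a slot, estimate $a_j$ using one of these two sets that has $\chi_j=1$. By (9) and (15), the expected number of failures is $o(n)$. The same argument estimates $b_j$ when $\pi'_j\notin J$.

Fix $\Xi$, and from now on write $\pi$ for the deterministic map $\pi'$. For a set $K$ of keys, put $\mathbf a_K=(a_j)_{\pi_j\in K}$ and $\mathbf b_K=(b_j)_{\pi_j\in K}$. By Lemma 2(4), we have a tight array with

$$H(\mathbf a_J|J,\Omega_J)+H(\mathbf b_{J^c}|J,\Omega_J)=o(n).\tag{16}$$

*Step 5: Slots are functions of their own keys.*

For each $J$, apply Lemma 4 to the keys in $J^c$, with $C=s_J$ and $F=\mathbf a_J$:

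$$cH(\mathbf a_J|s_J)\le H(\mathbf a_J|\Omega_J)+H(a|s)+2D.$$

By (16) and symmetry, there is $\delta_n\to0$ with

$$D+H(\mathbf a_J|J,s_J)+H(\mathbf b_J|J,t_J)\le\delta_nn.$$

Let $K$ be the intersection of $k$ independent uniform sets. For any two fixed sets $I,I'$, Lemma 2(2) gives $I(s_I;s_{I'}|s_{I\cap I'})\le D$. Repeated use of Lemma 2(3) therefore gives $H(\mathbf a_K|K,s_K)\le k\delta_nn$.

Put $\xi_K=(K,s_K,t_K,\mathbf a_K,\mathbf b_K)$. The set $K\setminus\{i\}$ is independent of the event $i\in K$, which has probability $2^{-k}$. So the chain rule gives

$$H(\mathbf a_K|K,s_K)\ge2^{-k}\sum_iH(\mathbf a_i|s_i,\xi_{K\setminus\{i\}})\ge2^{-k}\sum_iH(\mathbf a_i|s_i,\xi_K).$$

The same holds for lines. Let $k\to\infty$ so slowly that $k2^k\delta_n\to0$. Then $I(\xi_K;\omega)=O(2^{-k}n)=o(n)$. Fixing $\xi_K$ gives a tight array with

$$\sum_i\big[H(\mathbf a_i|s_i)+H(\mathbf b_i|t_i)\big]=o(n).\tag{17}$$

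*Step 6: Extracting a packing.*

Let $m_i=|\pi^{-1}(i)|$. The bits $(u_j)_{\pi_j=i}$ have entropy at most $\min\{2m_i,\,2h+H(\mathbf a_i|s_i)\}$. By (7) and (17), $\sum_i(m_i-h)^+=o(n)$. So keys with $m_i>2h$ carry only $o(n)$ slots, and we set those slots aside.

Over the remaining slots, with $i=\pi_j$, each of the following nonnegative quantities sums to $o(n)$:

$$D(P_{s_it_i}\|\mu),\quad H(a_j|s_i),\quad H(b_j|t_i),\quad 2-H(u_j|t_i),\quad 2-H(v_j|s_i).$$

This follows from superadditivity of divergence against a product law, from (17), and from (7). After setting aside $o(n)$ more slots, all five are uniformly $o(1)$. Thus $(a_j,b_j)=(g_j(s_i),g'_j(t_i))$ with probability $1-o(1)$ for some maps $g_j,g'_j$.

There are finitely many possible maps, and every flag has positive probability under $\mu$. So for large $n$, each pair $(g_j,g'_j)$ takes flags to flags and makes the two relevant conflict bits exactly uniform given the opposite end of the key. By Lemma 5, $g_j$ and $g'_j$ are bijections. Consequently,

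$$\mathbb E\,\mu_1(a_j)=\|\mu_1\|_2^2-\tfrac12\|\mu_1-\mu_1\circ g_j\|_2^2+o(1),$$

where the norms are Euclidean. Typicality forces the average of $\mu_1(a_j)$ over all slots to be $\|\mu_1\|_2^2+o(1)$. Hence $\mu_1\circ g_j=\mu_1$ for all but $o(n)$ slots, and likewise for $g'_j$. Since $w$ determines the test bits, the label of each such slot has the same test bits as the label of its key, with probability $1-o(1)$. Delete every tile that contains a slot set aside or lacking this property.

A violation of (P1) or (P2) among the remaining tiles involves at most three keys. Suppose for a moment that these keys are independent with law $\mu$, and that the slots copy their test bits exactly.

- A violation of (P1) makes two secret bits equal.
- In a violation of (P2), two tiles read the same pair of data bits with independent selectors. Their two secret bits agree with probability $\frac34$.

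Take a maximal family of violations with pairwise disjoint sets of keys. By superadditivity, all but $o(n)$ of these sets have joint law within $o(1)$ of the product law. Each such violation gives a pair of secret bits that agree with probability at least $\frac34-o(1)$. The entropy of that pair is below two by a fixed positive amount. The pairs are disjoint, since they are read from slots on different keys. But $H(S(\omega))\ge\kappa-o(n)$, so the family has only $o(n)$ members.

Delete every tile that uses a key of this family. This removes $o(n)$ tiles, because those keys carry at most $2h$ slots each. By maximality, what remains is a packing. Restore all deleted tiles on $o(n)$ fresh keys. The resulting count vector is $n\nu+o(n)$, so $\nu\in\mathcal K$. ∎
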